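# The Price of Hidden Treewidth in Knowledge Compilation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Boolean function on $n$ variables that has a circuit of treewidth $k$ also has a deterministic structured DNNF (d-SDNNF) of size $2^{O(k)}n$, which can be computed from that circuit. We study what can be computed when the function is given in another form, and the circuit is only known to exist. For monotone CNFs of arbitrary arity and degree, and for d-DNNFs, we determine the answer up to constants in the top exponent, assuming $\mathrm{NP}\neq\mathrm{RP}$. A randomized fixed-parameter algorithm finds a circuit of treewidth $2^{O(k)}$ and a d-SDNNF of size $2^{2^{O(k)}}n$. Our main result is a matching lower bound. For some $\varepsilon>0$ and every sufficiently large fixed $k$, it is NP-hard under randomized reductions to distinguish monotone CNFs that have a circuit of pathwidth $k$ from those that need circuit treewidth above $2^{\varepsilon k}$ and structured DNNF size above $2^{2^{\varepsilon k}}n$. This holds even if an equivalent OBDD of constant width is provided. The loss disappears when subtraction is allowed: our algorithm also finds an arithmetic circuit of size $2^{O(k)}n$ for the probability of the function.

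## 1 Introduction

To evaluate a query on a probabilistic database, one can compile its lineage to a circuit on which probabilities are easy to compute. Jha and Suciu [15] proposed to measure the difficulty of a lineage by its *circuit treewidth*, the least treewidth of any circuit that computes it. Bova and Szeider [7] showed that functions of circuit treewidth $k$ have d-SDNNFs of size $2^{2^{O(k)}}n$. Amarilli, Monet and Senellart [3] gave an algorithm whose dependency on $k$ is singly exponential, and the size became $2^{O(k)}n$ in [2].

This algorithm, like later ones [9], takes the circuit of small treewidth as input. However, circuit treewidth is a property of the function, and the representation that we are given need not reveal it. For monotone CNFs and DNFs of bounded arity and degree, this causes no difficulty: by the lower bounds of [2, 3], the treewidth of the formula itself is $O(k)$. Whether those two hypotheses can be relaxed is asked in [3]. For general functions, Jha and Suciu asked whether circuit treewidth is computable at all. Bova and Szeider showed that it is, by a decidability argument that gives no efficient algorithm.

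In this paper, we determine how much of a hidden treewidth bound can be recovered in polynomial time. We start with an upper bound, stated in Section 3 and proved in Section 4.

**Result 1 (Theorem 2).** *Given a monotone CNF, a monotone DNF or a d-DNNF for a function of circuit treewidth at most $k$, a randomized fixed-parameter algorithm computes an equivalent circuit of treewidth $2^{O(k)}$ and an equivalent d-SDNNF of size $2^{2^{O(k)}}n$. It also computes an arithmetic circu'it of size $2^{O(k)}n$, with rational constants, for the probability of the function.*

The first two outputs are exponentially worse than what is known to exist. Our main result, stated in Section 5 and proved in Sections 6 and 7, shows that this is necessary.

**Result 2 (Theorem 8 and Corollary 9).** *There is $\varepsilon>0$ such that the following holds for every sufficiently large fixed $k$, unless $\mathrm{NP}=\mathrm{RP}$. No randomized polynomial-time algorithm compiles all monotone CNFs of circuit treewidth at most $k$ to circuits of treewidth $2^{\varepsilon k}$, or to SDNNFs of size $2^{2^{\varepsilon k}}n$.*

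The degree of the polynomial may depend on $k$, the SDNNF need not be deterministic, and the input may come with an OBDD of constant width. Thus, for structured compilation, the singly exponential bound of [3] is the one that can be achieved when the circuit is given. The doubly exponential bound of [7] is the one that can be achieved when it is hidden. We also obtain a negative answer to the question of dropping both hypotheses of [3].

**Result 3 (Corollary 10).** *Unless $\mathrm{NP}=\mathrm{RP}$, no parameter $p$ that can be tested in polynomial time for each fixed value makes the least SDNNF width, or d-SDNNF width, of every monotone CNF $\varphi$ equal to $2^{\Theta(p(\varphi))}$.*

Hardness results are known for choosing the variable order of an OBDD [5, 21] or of an algebraic branching program [4]. In those results, the optimal size grows with the instance. Here the optimal width is a constant, the compiler may choose any v-tree, and the gap is exponential.

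The main obstacle is that the rank of the communication matrix, which underlies the d-SDNNF lower bound of [3], cannot prove Result 2. Indeed, our algorithm finds a v-tree on which all ranks are $2^{O(k)}$. We need functions for which v-trees of similar rank have very different Boolean costs. We obtain them from *hints*: groups of variables that are interchangeable as far as the function is concerned, but that make a computation cheap if one of them is interleaved with it. The reduction forces the compiler to decide which hint to use where.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$, and logarithms are in base 2.

**Circuits.** Circuits have NOT gates, and AND and OR gates of any fan-in. Their treewidth and pathwidth are those of the underlying graph. We write $\mathrm{ctw}(f)$ for the circuit treewidth of $f$. We will use that any map from $O(R)$ bits to $O(R)$ bits has a circuit with a path decomposition of width $O(R)$ in which every bag contains all inputs and outputs. To see this, write each output in DNF and use one bag per conjunction.

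**Structured circuits.** A *v-tree* on a set $V$ of variables is a rooted full binary tree whose leaves are the elements of $V$. We write $V_v$ for the set of leaves below a node $v$. A set is *split* at $v$ if it meets both $V_v$ and its complement.

A *DNNF* is a circuit in which only variables are negated and the inputs of each AND gate mention disjoint sets of variables. It is an *SDNNF* if AND gates are binary and there is a v-tree such that the two inputs of each AND gate mention only variables below the two respective children of some node. The prefix "d-" means that the inputs of each OR gate are mutually exclusive. The *width* of an SDNNF is that of [2], defined for complete SDNNFs. We only use that width $W$ implies size $O(W^3n)$.

**Ranks.** For $X\subseteq V$, let $\mathrm{rk}_f(X)$ be the rank over $\mathbb Q$ of the matrix of $f$ whose rows are the valuations of $X$ and whose columns are the valuations of $V\setminus X$. This matrix has at most $2^{\mathrm{rk}_f(X)}$ distinct rows, and likewise for columns. It is the coefficient matrix of the multilinear polynomial
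$$p_f=\sum_{S:\,f(S)=1}\ \prod_{i\in S}x_i,$$
where valuations are identified with sets. The *rank* of a v-tree is the maximum of $\mathrm{rk}_f(V_v)$ over its nodes.

**Theorem 1 ([2, 3]).** *If $f$ has $n$ variables and $\mathrm{ctw}(f)\le k$, then $f$ has a d-SDNNF of width $2^{O(k)}$ and size $2^{O(k)}n$. Its v-tree has rank $2^{O(k)}$.*

**Automata.** An *automaton* on a v-tree has a set of $w_v$ states at each node $v$. Each leaf has a relation between states and values of its variable. Each internal node has a relation between its states and those of its children. A valuation is accepted if some choice of states satisfies all relations and gives the root an accepting state. If two accepting runs have the same state at $v$, we can exchange their parts below $v$ and obtain accepting runs.

A bottom-up deterministic automaton with at most $2^R$ states per node gives a d-SDNNF of size $O(4^Rn)$. By encoding states in binary, it also gives a circuit of treewidth $O(R)$.

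## 3 Upper Bounds

Monotone formulas are assumed to be minimized, so no clause contains another. We put no bound on their arity or degree.

**Theorem 2.** *There is a randomized algorithm that receives $k$ and a monotone CNF, monotone DNF or d-DNNF for a function $f$ on $n$ variables. It runs in time $g(k)$ times a fixed polynomial in the input size, for a computable $g$. With probability at least $2/3$, it either reports correctly that $\mathrm{ctw}(f)>k$, or outputs:*

1. *a circuit for $f$ of treewidth $2^{O(k)}$;*
2. *a d-SDNNF for $f$ of size $2^{2^{O(k)}}n$;*
3. *an arithmetic circuit of size $2^{O(k)}n$, with rational constants, that computes the probability of $f$ from the probabilities of its independent variables.*

**Application to lineages.** The lineage of a fixed union of conjunctive queries with inequalities is a monotone DNF that can be computed in polynomial time. Hence:

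**Corollary 3.** *For each such query, probabilistic query evaluation on tuple-independent databases has a randomized fixed-parameter algorithm, parameterized by a given bound on the circuit treewidth of the lineage.*

No assumption is made here on the treewidth of the instance.

## 4 Proof of the Upper Bound

We may assume that $f$ is not constant and that $n\ge2$. Let $w=2^{O(k)}$ be the rank bound of Theorem 1, and suppose that $f$ has a v-tree $T^*$ of rank at most $w$. If a step fails, the algorithm reports that $\mathrm{ctw}(f)>k$. We first find a v-tree whose rank is bounded by some function of $w$, and then improve the rank to $w^3$.

**A submodular substitute for rank.** For a nonzero multilinear polynomial $p$, let $d_p(X)$ be the rank, over the field of rational functions, of the matrix
$$\big(p\,\partial_i\partial_jp-\partial_ip\,\partial_jp\big)_{i\in X,\ j\notin X}.$$
Up to a factor $p^2$, this is the mixed Hessian of $\log p$. Mixed Hessians were used for communication lower bounds by Abelson [1]. A different bound on cut ranks in terms of pairwise quantities appears in [10].

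**Lemma 4.** *Let $q_0\ne0,q_1,\dots,q_m$ be multilinear polynomials over a field of characteristic zero. If the Jacobian of the ratios $q_i/q_0$ has rank at most $d$, then the polynomials span a space of dimension at most $2^d$.*

*Proof.* By the Jacobian criterion, the ratios have transcendence degree at most $d$. Choose a basis of the span with distinct leading monomials. Ratios of basis elements whose leading exponent vectors are linearly independent are algebraically independent. So the exponent vectors of the basis lie in an affine space of dimension at most $d$. Such a space projects injectively to some $d$ or fewer coordinates, so it contains at most $2^d$ zero-one vectors. ∎

**Lemma 5.** *For $p=p_h\neq 0$, $d=d_p(X)$ and $r=\mathrm{rk}_h(X)$, we have $d\le r\le2^{2^d}$.*

*Proof.* Write $p=\sum_{l\le r}a_l(x)b_l(y)$, where $x$ are the variables of $X$, $y$ are the others, and both families are linearly independent. Every column of the matrix is a combination of the $r$ vectors $(\partial_ia_l)_{i\in X}$, so $d\le r$.

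The Jacobian in $x$ of the ratios $\partial_jp/p$, for $j\notin X$, has rank $d$. By Lemma 4 over $\mathbb Q(y)$, the polynomials $p$ and $\partial_jp$ span a space of dimension at most $2^d$. As the $a_l$ are independent, the same holds for the vectors $b=(b_l)_l$ and $\partial_jb$. So the Jacobian of $b/b_1$ has rank at most $2^d$. Applying Lemma 4 to the $b_l$ concludes. ∎

**A first v-tree.** If the input is a d-DNNF, let $h=f$. If it is a monotone formula, let $h$ be the indicator function of its set of clauses. In both cases we can evaluate $p_h$, conditioned on any partial valuation, in polynomial time.

We claim that $\mathrm{rk}_h(X)\le4^{\mathrm{rk}_f(X)}$. In the monotone case, let $f'(S)=1$ if $S$ contains a clause. The matrices of $f'$ and $f$ have the same numbers of distinct rows and columns. Fix a class of equal rows and a class of equal columns of $f'$, and take $S$ and $U$ in these classes. The set $S\cup U$ is a clause exactly when:

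- $f'(S\cup U)=1$, which depends only on the classes;
- deleting any element of $S$ makes $f'$ false, which depends only on $S$;
- deleting any element of $U$ makes $f'$ false, which depends only on $U$.

So this block of the matrix of $h$ has rank at most one, which proves the claim.

Evaluate the symmetric matrix $(p\,\partial_i\partial_jp-\partial_ip\,\partial_jp)_{i,j}$, for $p=p_h$, at a random point with positive integer coordinates of $O(n)$ bits. Derivatives are finite differences, as $p$ is multilinear. Applying the Schwartz–Zippel lemma to one minor for each $X$ shows that, with high probability, all cuts of this matrix have rank exactly $d_p(X)$.

The cut rank of a symmetric matrix is symmetric and submodular, and is at most one on singletons. For such a function and a bound $b$, the algorithm of Oum and Seymour [17] finds in fixed-parameter time a tree with all values at most $3b+1$, provided that one with values at most $b$ exists. We use $b=4^w$. By Lemma 5, we get a v-tree $T_0$ whose rank for $h$ is bounded by a function of $w$.

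Next, compute bottom-up one representative valuation for each distinct row of $h$ at each node of $T_0$. Equality of two rows is a polynomial identity, which we test at a random point. This gives a deterministic automaton for $h$ with a bounded number of states per node.

Label each node of $T_0$ with its transition table. On this labeled tree, $h(S)=1$ is expressible in monadic second-order logic (MSO), and hence so is $f(S)=1$. For fixed $R$, so is $\mathrm{rk}_f(X)\le R$: it says that every choice of $R+1$ rows and columns gives a singular zero-one matrix. Witnesses for a fixed MSO formula on a tree can be found in linear time [12].

**Improving the v-tree.** We now write $\mathrm{rk}$ for $\mathrm{rk}_f$. The first part of the next lemma is from [8].

**Lemma 6.** *For all $X,P\subseteq V$, we have $\mathrm{rk}(X\cap P)\le\mathrm{rk}(X)\,\mathrm{rk}(P)$. Moreover, for every $X$ there is $B\subseteq V\setminus X$ with $|B|<\mathrm{rk}(X)$ such that $\mathrm{rk}(X\cap P)\le\mathrm{rk}(P)$ for all $P$ disjoint from $B$.*

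*Proof.* Let $U_X$ be the span of the polynomials obtained from $p=p_f$ by substituting numbers for $V\setminus X$. It has dimension $\mathrm{rk}(X)$. Choose a basis of $U_X$ among these polynomials. Substituting for $X\setminus P$ in the basis elements gives a spanning set of $U_{X\cap P}$. Each basis element contributes at most $\mathrm{rk}(P)$ dimensions, which proves the first part.

For $B\subseteq V\setminus X$, let $E_B$ be the span over $\mathbb Q(V\setminus X)$ of the derivatives $\partial_Sp$ with $S\subseteq B$. If adding no single variable to $B$ enlarges $E_B$, then $E_B$ is closed under differentiation in $V\setminus X$, so it has dimension $\mathrm{rk}(X)$. Starting from dimension one, we reach such a $B$ after fewer than $\mathrm{rk}(X)$ additions.

For a suitable rational valuation $b$ of $V\setminus X$, the polynomials $\partial_Sp(\cdot,b)$ then span $U_X$. If $P$ avoids $B$, substituting for $X\setminus P$ in one of them gives an element of $U_P$ in which $b$ has been substituted for $P\setminus X$. So $U_{X\cap P}$ is contained in a linear image of $U_P$. ∎

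The next step follows the recursion of Robertson and Seymour [20], with $B$ in the role of the separator.

**Lemma 7.** *Suppose that $|X|\ge2$ and $\mathrm{rk}(X)\le w^2$. There is a binary tree with between $2$ and $3w^2$ leaves, labeled by a partition of $X$ into nonempty sets of rank at most $w^2$, such that the union of the sets below each node has rank at most $w^3$.*

*Proof.* Take $B$ from Lemma 6, and add one element of $X$ to get $B'$. In $T^*$, mark the leaves in $B'$ and the nodes whose two children both have a descendant in $B'$. For a marked node $u$, let $\hat u$ be its highest ancestor with the same descendants in $B'$, and let $P_u=V_{\hat u}\setminus V_u$.

Split $V_{\hat u}$ into $P_u$ and $V_u$, and split $V_u$ according to the children of $u$. This gives a binary tree whose internal sets have the form $V_v$, and whose leaves are the sets $P_u$ and the singletons of $B'$. Intersect all sets with $X$, delete the empty ones, and suppress unary nodes.

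By Lemma 6, we have $\mathrm{rk}(X\cap P_u)\le\mathrm{rk}(P_u)\le w^2$ and $\mathrm{rk}(X\cap V_v)\le w^3$. Singletons have rank at most $w$, being leaves of $T^*$. There are at most $3w^2$ leaves, and at least two because one of them is a singleton. ∎

The conclusion of Lemma 7 is an MSO property on $T_0$, so we can find such a tree. Starting from $X=V$ and recursing on the leaves, we get a v-tree of rank at most $w^3$ in fewer than $n$ steps.

Computing representative rows on this v-tree, with equality tested in MSO, gives a deterministic automaton with at most $2^{w^3}$ states per node. This yields outputs 1 and 2.

For output 3, find by MSO a maximal nonsingular submatrix at each node. Its columns give a basis of the column space at that node. Each basis function at an internal node is a linear combination of products of basis functions at its two children. The coefficients are found by evaluating it on pairs of chosen rows. Taking expectations gives an arithmetic circuit of size $O(w^9n)$. This proves Theorem 2.

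## 5 Lower Bounds

We now state our main result.

**Theorem 8.** *There is $\varepsilon>0$ such that, for every sufficiently large $k$, a randomized polynomial-time algorithm maps each 3-CNF $\psi$ to a monotone CNF $\varphi$ on $n$ variables, together with an equivalent OBDD whose width is bounded by a function of $k$, such that:*

1. *if $\psi$ is satisfiable, then $\varphi$ has an equivalent circuit of pathwidth at most $k$;*
2. *otherwise, with probability at least $9/10$, every SDNNF for $\varphi$ has size greater than $2^{2^{\varepsilon k}}n$, and $\mathrm{ctw}(\varphi)>2^{\varepsilon k}$.*

We use the same correctness convention as in Theorem 2. A *compiler for $k$* is a randomized algorithm that, with probability at least $2/3$, either outputs an equivalent circuit within its stated bound or reports correctly that the circuit treewidth exceeds $k$.

**Corollary 9.** *Unless $\mathrm{NP}=\mathrm{RP}$, for every sufficiently large $k$ there is no polynomial-time compiler for $k$ that produces circuits of treewidth $2^{\varepsilon k}$, or SDNNFs of size $2^{2^{\varepsilon k}}n$. This holds when the input is a monotone CNF, an OBDD, or both.*

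*Proof.* Run the compiler on the output of the reduction, and accept if it returns a circuit. A satisfiable $\psi$ is accepted with probability at least $2/3$, and an unsatisfiable one with probability at most $1/3+1/10$. So $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$ [16]. ∎

By duality, the statement on treewidth also holds for monotone DNFs.

**Corollary 10.** *Let $p$ be a parameter of monotone CNFs such that $p(\varphi)\le K$ is decidable in polynomial time for each fixed $K$. If the least SDNNF width, or the least d-SDNNF width, of every monotone CNF $\varphi$ is $2^{\Theta(p(\varphi))}$, then $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* In the first case of Theorem 8, we have $p(\varphi)=O(k)$ by Theorem 1. In the second case, $p(\varphi)=\Omega(2^{\varepsilon k})$. For a large fixed $k$, one test distinguishes the two. ∎

## 6 A Function That Needs a Nearby Hint

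The function in this section asks whether none of several terms is satisfied, where the terms are listed by a hint $x$. We show that it is hard when the hint can only be accessed through a few narrow connections.

**Lemma 11.** *For every sufficiently large $\Delta$, there is a set $Y$ of $\Delta^{12}$ variables, partitioned into regions $Y_1,\dots,Y_\Delta$, and there are conjunctions of literals $\tau_{\gamma,v}$ for $\gamma\in[\Delta]$ and $v\in[\Delta^{19}]$, called terms, such that:*

- *(T1) any two terms contain opposite literals in every region;*
- *(T2) each variable occurs in at most a fraction $2\Delta^{-5}$ of the terms;*
- *(T3) for each set $U$ of at most $\Delta^4$ variables, at most a fraction $\Delta^{-13}$ of the terms have more than $14$ variables in $U$.*

*Proof.* Take regions of size $\Delta^{11}$. Put each variable in each term independently with probability $\Delta^{-5}$, with a random sign. Two terms have no opposite literals in a given region with probability at most $e^{-\Delta/2}$, so (T1) holds with high probability. So does (T2), by Chernoff's bound.

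For fixed $U$, a term has more than 14 variables in $U$ with probability at most $\Delta^{-15}$. The number of such terms has expectation at most $\Delta^5$, so it reaches $\Delta^7$ with probability at most $2^{-\Delta^7}$. There are only $2^{O(\Delta^4\log\Delta)}$ sets $U$. ∎

For $x\in[\Delta^{19}]^\Delta$ and $y\in\{0,1\}^Y$, let $G(x,y)=1$ if $y$ satisfies none of the terms $\tau_{\gamma,x_\gamma}$, for $\gamma\in[\Delta]$.

**Definition 12.** A *network* is a tree of maximum degree three, together with dangling edges called *ports*. The variables of $Y$ are placed on distinct nodes. Each edge, including each port, has a set of states. Each node has a constraint on the states of its incident edges and on its variable, if it has one.

The network *computes $G$* if, for each $x$, there is a set $R_x$ of labelings of the ports with the following property: $G(x,y)=1$ exactly when some labeling of all edges satisfies the constraints under $y$ and restricts to a member of $R_x$.

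**Lemma 13.** *For sufficiently large $\Delta$, no network with at most $\Delta^{1/3}$ ports and at most $2^{\Delta^{1/3}}$ states per edge computes $G$.*

The lemma is related to lower bounds on negating unambiguous representations [13, 22, 24]. It cannot be proved from a single cut. Indeed, the complement of $G$ is a union of $\Delta^{20}$ disjoint subcubes, so every cut has a protocol of cost $O(\log^2\Delta)$ [23]. We argue instead at twelve scales, discarding a few inputs at each, in the style of Razborov's approximation method [19]. The density increment step is of the kind used in lifting theorems [14].

*Proof.* Suppose that such a network exists.

**Pieces.** We partition the network recursively into connected pieces. The whole network has level 12. A piece of level $h$ has at most $\Delta^h$ variables and, if $h>0$, is partitioned into at most $4\Delta$ pieces of level $h-1$. To obtain this partition, root the piece at a leaf, and repeatedly cut off a lowest subtree with at least $\Delta^{h-1}/3$ variables.

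Each piece has at most $49\Delta$ boundary edges, counting ports. Call a labeling of these edges an *interface*. A piece has at most $2^{49\Delta^{4/3}}$ interfaces.

For a piece $P$ and an interface $\sigma$, let $M_P(\sigma)$ be the set of $y\in\{0,1\}^Y$ under which $\sigma$ extends to a labeling that satisfies the constraints of $P$. Let $K_P(\sigma)$ be the set of terms satisfied by no member of $M_P(\sigma)$. If one such labeling induces interfaces $\sigma_i$ on the subpieces $P_i$, then
$$K_P(\sigma)\subseteq\bigcup_iK_{P_i}(\sigma_i).\tag{1}$$
Indeed, valuations that witness that a term is outside each $K_{P_i}(\sigma_i)$ can be combined, because the subpieces have disjoint variables.

**An invariant.** Let $\eta_0=0$ and $\eta_h=\Delta^{-13}+2^{18}\Delta\,\eta_{h-1}$. For $P$ of level $h$ and $y\in M_P(\sigma)$, say that $y$ *explains* $\sigma$ if there is a set $F$ of at most $\Delta^2$ variables such that at most a fraction $\eta_h$ of all terms both belong to $K_P(\sigma)$ and are consistent with $y|_F$.

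Proceeding bottom-up, we discard at each piece $P$ a set of valuations of measure at most $2^{-\Delta}$. We ensure that every $y$ not discarded at or below $P$ explains every $\sigma$ with $y\in M_P(\sigma)$. At level 0, we discard nothing and take for $F$ the variables of the piece.

For the induction step, fix $P$ and $\sigma$. Let $Z$ be the set of members of $M_P(\sigma)$ that have not been discarded below $P$ and do not explain $\sigma$. It suffices to show that $Z$ has measure less than $2^{-\Delta^{3/2}}$, as we can then discard these sets for all interfaces. Suppose otherwise.

Start with $F=\emptyset$. Suppose that some valuation of a set $Q$ of at most 14 variables outside $F$ has frequency less than $2^{-15}$ in $Z$. Then another valuation of $Q$ has frequency at least $(1+2^{-15})2^{-|Q|}$. Restrict $Z$ to that valuation, and add $Q$ to $F$. The density of $Z$ in its subcube grows by a factor of at least $1+2^{-15}$. So the process stops with $|F|=O(\Delta^{3/2})\le\Delta^2$.

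Now $Z$ is nonempty and constant on $F$, and each valuation of at most 14 other variables has frequency at least $2^{-15}$. By Chernoff's bound, we can choose $y_1,\dots,y_m\in Z$, with $m=\lceil\sqrt\Delta\rceil$, among which all these frequencies are at least $2^{-16}$.

For each $y_t$, choose a labeling of $P$ that extends $\sigma$. It induces interfaces $\sigma_{t,i}$, which $y_t$ explains using sets $F_{t,i}$. The union $U$ of all the $F_{t,i}$ has size at most $4m\Delta^3\le\Delta^4$.

Consider a term of $K_P(\sigma)$ that is consistent with the common value on $F$ and has at most 14 variables in $U$. It is consistent with $y_t|_U$ for at least $2^{-16}m$ indices $t$. For each such $t$, by (1), there is $i$ such that the term belongs to $K_{P_i}(\sigma_{t,i})$ and is consistent with $y_t|_{F_{t,i}}$. By double counting, these terms form a fraction at most $2^{16}\cdot4\Delta\,\eta_{h-1}$ of all terms. By (T3), the terms with more than 14 variables in $U$ add at most $\Delta^{-13}$. So the members of $Z$ explain $\sigma$, a contradiction.

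**The hint.** There are polynomially many pieces and terms, and each term has at least $\Delta$ literals by (T1). So some $y^*$ is never discarded and satisfies no term.

Let $P$ be the whole network. Whenever $y^*\in M_P(\sigma)$, the invariant and (T2) show that $K_P(\sigma)$ contains at most a fraction $\eta_{12}+2\Delta^{-3}=O(\Delta^{-2})\le1/2$ of the terms.

For every $x$ we have $G(x,y^*)=1$, so there is $\sigma\in R_x$ with $y^*\in M_P(\sigma)$. Every $y\in M_P(\sigma)$ has $G(x,y)=1$, so all the terms $\tau_{\gamma,x_\gamma}$ belong to $K_P(\sigma)$. By the inequality of arithmetic and geometric means, a given $\sigma$ has this property for at most a fraction $2^{-\Delta}$ of the hints $x$. But there are at most $2^{\Delta^{2/3}}$ labelings of the ports, a contradiction. ∎

## 7 Proof of the Main Lower Bound

We use the following consequence of the PCP theorem [11]. For some $\delta_0>0$, we may assume that each clause of $\psi$ has three distinct variables, that each variable occurs in exactly five clauses, and that either $\psi$ is satisfiable or every valuation falsifies at least a fraction $\delta_0$ of its clauses.

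Let $s$ be a large power of two, and put
$$\Delta=s^9,\qquad\lambda=s/64,\qquad\delta=2^{-16}\delta_0,\qquad c=s^{C_0}.$$
The absolute constant $C_0$ is chosen in the proof of Lemma 16. Exponents written $s^{O(1)}$ do not depend on $C_0$. Fix terms as in Lemma 11.

### 7.1 Construction

The idea is that a compiler must interleave almost every copy of $y$ with a hint. Random labels will make only three hints usable for most copies, one for each literal of a clause. Using both a literal and its negation will create a dense minor.

**Tracks and demands.** There are two kinds of *tracks*:

- a *hub* $(C,i)$ for each clause $C$ of $\psi$ and each $i\in[s]$;
- a *cell* $(z,i,i')$ for each variable $z$ of $\psi$ and each $i,i'\in[s]$.

Let $L$ be the number of tracks. Each track consists of $L$ disjoint sets of variables, called *clusters*, at positions $1,\dots,L$. The *shade* of a hub is 0, and that of a cell $(z,i,i')$ is $i+i'$ modulo $s$.

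A *demand* is a tuple $D=(C,i,a_1,a_2,a_3)$ with $i,a_1,a_2,a_3\in[s]$. Its hub is $(C,i)$. It has three *options*: the $l$-th is the cell $(z,i,a_l)$ if the $l$-th literal of $C$ is $z$, and the cell $(z,a_l,i)$ if that literal is $\neg z$.

**Variables.** For each demand $D$ and position $t$, we create one *client* and its three *own hints*.

- The client is a copy of $Y$ together with a *flag* variable. It belongs to the cluster of the hub of $D$ at position $t$.
- Each hint has $\Delta$ *slots*, each of which encodes an element of $[\Delta^{19}]$ in binary. The three hints belong to the clusters of the three options at position $t$.

These four objects receive a common *label* $\kappa(D,t)$, drawn independently and uniformly from $[c]$. This is the only randomness in the reduction. Labels are not variables.

Let $H$ be the number of hub clusters and $A=s^3H$ the number of clients. There are $L^2\le2sH$ clusters, each with $s^{O(1)}$ variables. Finally, we add $O(\log s)$ *selector* variables, which encode a *mode*. Let $n_0\le s^{O(1)}H$ be the total number of variables.

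**Forbidden patterns.** A *pattern* is a partial valuation. Each of our patterns fixes all selectors to the code of one mode.

In the *main mode*, there is one pattern for each client $a$ and term $\tau_{\gamma,v}$. It says that:

- the flag of $a$ is 1 and all other flags are 0;
- the copy of $Y$ in $a$ satisfies $\tau_{\gamma,v}$;
- every hint with the same label as $a$ has value $v$ in slot $\gamma$.

Each other mode has a family of disjoint *blocks*. Its patterns say that two variables of the same block have values 0 and 1.

- In the *cluster mode*, the blocks are the clusters.
- For each shade and each parity, there is a mode whose blocks are the unions of the clusters at positions $t$ and $t+1$ of one track, over all tracks of that shade and all $t<L$ of that parity.

Let $f$ be true on the valuations that match no pattern.

**The monotone CNF.** Replace each variable $x$ by two *rails* $x^0$ and $x^1$, so that $n=2n_0$. The formula $\varphi$ has a clause $x^0\vee x^1$ for each $x$, and a clause $\bigvee_{x\in\mathrm{dom}(\rho)}x^{1-\rho(x)}$ for each pattern $\rho$. We remove subsumed clauses.

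Say that $x$ has value $b$ if only $x^b$ is true, and value $*$ if both rails are true. Then $\varphi$ says that every variable has a value in $\{0,1,*\}$ and that no pattern is matched, where $*$ matches neither 0 nor 1.

For fixed $s$, the formula is built in polynomial time. So is an equivalent OBDD whose width depends only on $s$. It reads the selectors and then the tracks, cluster by cluster, with the two rails of each variable adjacent. It remembers the mode, the status of the checks on rails, blocks and flags, and the label and values of the flagged client. For each label and slot, it also remembers the value common to all hints read so far, if there is one.

### 7.2 The satisfiable case

**Lemma 14.** *If $\psi$ is satisfiable, then $\varphi$ has an equivalent circuit of pathwidth $O(\log s)$, for every choice of labels.*

*Proof.* Fix a satisfying valuation, and choose a true literal in each clause. Pair each client with the own hint that corresponds to the chosen literal.

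Partition the tracks into groups, one for each variable $z$ and each $i\in[s]$. If $z$ is true, the group has the cells $(z,i,\cdot)$. Otherwise, it has the cells $(z,\cdot,i)$. It also has the hubs $(C,i)$ of the at most five clauses that chose a literal of $z$. Each client is in the same group as its paired hint.

Order the variables as follows, keeping rails adjacent. The selectors come first. Then we go through the groups, through the positions within each group, through the cells at each position, and through the hints of each cell cluster. If a hint is paired with a client, we interleave the two: first the flag, and then, for each $\gamma$, slot $\gamma$ followed by region $Y_\gamma$.

We evaluate $\varphi$ by two passes in this order, each with $O(\log s)$ bits of memory.

The first pass stores the mode and checks the rails. In a mode with blocks, at most six blocks are partly read at any time: five from hubs and one from a cell. This uses that the cells of a group have distinct shades. Two bits per block suffice to check the patterns.

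In the main mode, the first pass checks that one flag is 1 and all others are 0. If not, no pattern is matched. It records the label of the flagged client. It also records the first pair $(\gamma,v)$, if any, such that slot $\gamma$ of the paired hint has value $v$ and region $Y_\gamma$ of the client satisfies the part of $\tau_{\gamma,v}$ in that region.

Suppose that the pattern for this client and some term $\tau_{\gamma',v'}$ is matched. Then $(\gamma',v')$ passes the test, so some pair $(\gamma,v)$ is recorded. Region $Y_\gamma$ is consistent with both terms, so they are equal by (T1). Hence at most one pattern remains to be checked, and the second pass checks it.

Implement each step of each pass by a circuit on $O(\log s)$ bits. Place the two steps that read a variable at the same point of a path decomposition. Add the final memory of the first pass to every bag. The resulting width is $O(\log s)$. ∎

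### 7.3 From SDNNFs to automata

The translation from structured circuits to states is standard [6, 18]. As we want a lower bound on size rather than width, we must also show that a gate is not counted at too many nodes.

**Lemma 15.** *If $\varphi$ has an SDNNF with $N$ gates, then $f$ has an automaton with $\sum_vw_v^{1/4}=O(N+n)$.*

*Proof.* Let $T$ be the v-tree, and eliminate constants. *Locate* each gate at the lowest node that has all its variables below it, and let $g_u$ be the number of gates located at $u$. A *trace* starts at the output, and takes one input of each OR gate and both inputs of each AND gate that it reaches.

By structuredness, the gates of a trace that are located at or below a node $v$ have a unique highest element, if there are any. Use this gate, or a special symbol if there is none, as the state at $v$. Allow the transitions that occur in traces. Every model then has a run. Conversely, induction on $T$ shows that each gate used as a state in a run is true. So this automaton recognizes $\varphi$. Let $q_v$ be its number of states at $v$.

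Let $e_v$ be the number of rail pairs split at $v$. If one selector has value $*$, then $\varphi$ only checks the clauses $x^0\vee x^1$. Giving values in $\{0,1\}$ to the other split pairs, and applying the exchange property, shows that $2^{e_v-1}\le q_v$.

Every trace mentions a rail from every pair. If its state at $v$ is located at $u$, it mentions nothing in $V_v\setminus V_u$. So this set contains no whole pair, and
$$|V_v\setminus V_u|\le e_u+e_v.\tag{2}$$
Let $d_u$ be the number of ancestors $v$ of $u$, including $u$, that satisfy (2). With $M=\sum_v\sqrt{q_v}$, we obtain
$$M\le2n+\sum_ud_u\sqrt{g_u}\le2n+\Big(N\sum_ud_u^2\Big)^{1/2}.$$

Compare $u$ with its highest ancestor that satisfies (2), and charge $u$ to the one of the two, say $v$, for which $e_v$ is larger. Then $d_u\le1+2e_v$. The nodes $u$ charged to $v$ are descendants of $v$ with $|V_v\setminus V_u|\le2e_v$. If $|V_v|>4e_v$, they form a chain of at most $1+2e_v$ nodes. Otherwise, the whole subtree of $v$ has at most $8e_v$ nodes. Thus
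$$\sum_ud_u^2\le\sum_v(1+8e_v)^3=O(M),$$
which gives $M=O(N+n)$.

Finally, add to the state at $v$ the values of the pairs split at $v$, and check that the two rails of each pair are complementary. Identify $x^1$ with $x$, and remove the leaves $x^0$ by composing transitions. This gives an automaton for $f$ with $w_v\le q_v2^{e_v}\le2q_v^2$. ∎

### 7.4 The unsatisfiable case

**Lemma 16.** *Let $s$ be sufficiently large, and suppose that $\psi$ is unsatisfiable. With probability at least $9/10$, every automaton for $f$ satisfies $\sum_vw_v^{1/4}>2^{\lambda/8}n_0$.*

*Proof.* Consider an automaton that violates this inequality, on a v-tree $T$. The *span* of a set of leaves is the smallest connected subtree of $T$ that contains it.

**Step 1: few spans overlap.** Let $\mu_v$ be the maximum of $\log w_u$ over $v$ and its children $u$. Then $\sum_v2^{\mu_v/4}\le2\cdot2^{\lambda/8}n_0$.

In a mode with blocks, at most $\log w_u$ blocks are split at $u$. Indeed, give each split block a constant value, and set all other non-selector variables to 0. By the exchange property, distinct choices need distinct states. So a node $v$ lies in the spans of at most $3\mu_v$ blocks of each mode.

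Call $v$ *heavy* if $\mu_v>\lambda$. As $\mu^22^{-\mu/4}$ decreases for large $\mu$, we have
$$\sum_{v\text{ heavy}}\mu_v^2\le2\lambda^22^{-\lambda/8}n_0,\qquad\text{and hence}\qquad\sum_v\mu_v^2\le s^{O(1)}A.\tag{3}$$
Call a cluster *light* if its span has no heavy node. By (3), at most $s^{O(1)}2^{-\lambda/8}H$ clusters are not light.

The *skeleton* consists of the nodes that have a whole cluster below them. It is closed under taking ancestors and has at most $2sH$ leaves. So it has at most $2sH$ *branching nodes*, that is, nodes with both children in the skeleton. Each node lies in the spans of at most $3\lambda$ light clusters. Hence at most $H/s$ light hub clusters have more than $s^3/2$ branching nodes in their span.

Call a client *regular* if its cluster and those of its three own hints are light, and the span of its cluster has at most $s^3/2$ branching nodes. For large $s$, all but $\delta A$ clients are regular.

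**Step 2: each regular client has a partner.** The *anchor* of a variable in a cluster is its lowest ancestor in the skeleton. It lies in the span of that cluster.

Let $a$ be a regular client, and let $S$ be the span of its cluster. We claim that $S$ contains the anchor of a variable of some hint with the same label as $a$.

Suppose not. Consider a subtree hanging below $S$ that contains a variable of such a hint. The anchor of this variable is at or below the top of $S$, and is not in $S$. So it is in the hanging subtree, whose root therefore belongs to the skeleton. The number of skeleton nodes hanging from $S$ is at most one plus the number of branching nodes in $S$. Counting the component above $S$, at most $s^3/2+2\le\Delta^{1/3}$ components of $T-S$ contain variables of these hints.

Select the main mode, and set the flag of $a$ to 1. Give all hints with the label of $a$ a common value $x$. Set all remaining variables to 0, except for the copy of $Y$ in $a$. Then $f$ becomes $G(x,y)$.

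View $S$ as a network, where the edge above a node carries the state of that node. The edges to the components just counted are its ports. The other components contain only fixed variables, so they can be absorbed in the constraints. Each edge has at most $2^\lambda\le2^{\Delta^{1/3}}$ states. This contradicts Lemma 13, and proves the claim.

Choose such a hint $\pi(a)$ for each regular client $a$, and call it the *partner* of $a$. The spans of their two clusters intersect. A hint has $s^{O(1)}$ anchors, and each lies in the spans of at most $3\lambda$ light clusters. So a hint is the partner of at most $s^{O(1)}$ clients.

**Step 3: there are few possible partner maps.** We show that $\pi$ belongs to a set of $s^{O(A)}$ partial maps that does not depend on the labels.

Form a multigraph on the clusters. It has an edge between consecutive clusters of each track and, for each regular $a$, an edge between the clusters of $a$ and $\pi(a)$. It has at most $2A$ edges, and maximum degree $s^{O(1)}$.

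Choose one leaf in each cluster, and route each edge along the path in $T$ between the chosen leaves. A track edge stays within the span of a block. A partner edge stays within the spans of its two clusters. So at most $s^{O(1)}\mu_v$ paths contain a node $v$.

Process the paths by increasing depth of their top node. Give each the least positive integer color not used by an earlier path that intersects it. Every such earlier path contains its top node. So the color of a path is at most the number of paths through its top node. By (3), the sum of all colors is at most $s^{O(1)}\sum_v\mu_v^2\le s^{O(1)}A$.

Now record the following data:

1. the shape of the ordered binary tree induced by the chosen leaves;
2. the number of edge ends at each chosen leaf;
3. the role of each end, which is "next", "previous", or the index of the client or hint within its cluster;
4. the color of each end;
5. the names of the tracks, in the order in which they first appear among the leaves.

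There are $2^{O(A)}$ choices for items 1 and 2, and $s^{O(A)}$ for item 3. Item 4 is a sequence of at most $4A$ positive integers with sum at most $s^{O(1)}A$, so it has $s^{O(A)}$ choices. Item 5 has at most $L^L\le2^{L^2}\le2^A$ choices.

These data determine $\pi$. Paths of the same color are vertex-disjoint, so a tree edge belongs to one of them exactly when an odd number of ends of that color lie below it. This recovers the multigraph. The roles and track names then identify all clusters, clients and hints.

**Step 4: most partners are own hints.** Fix a map $\pi$ under which at least $\delta A$ clients have a partner that is not an own hint. Each such client forces its label to equal another of the independently drawn labels. These equalities involve at least $\delta A$ labels, so they contain a forest with at least $\delta A/2$ edges. They therefore all hold with probability at most $c^{-\delta A/2}$.

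Choose $C_0$ large enough that the union bound over the maps of Step 3 is at most $1/10$. Outside this event, for every automaton under consideration, at least $(1-2\delta)A$ clients are regular and have an own hint as partner. Call these clients *served*.

**Step 5: extracting a valuation.** Choose a position $t$ at which all but a fraction $2\delta$ of the clients are served. Let $\Gamma$ be the graph on the tracks in which two tracks are adjacent if their clusters at position $t$ are light and have intersecting spans. The spans give a tree decomposition of $\Gamma$ with bags of size at most $3\lambda$, after adding isolated vertices. So every minor of $\Gamma$ has at most $3\lambda$ edges per vertex.

Call a clause *good* if at most a fraction $2^{-14}$ of its clients at position $t$ are not served. All but a fraction $2^{15}\delta=\delta_0/2$ of the clauses are good.

Fix a good clause $C$. Let $\alpha_{i,l}$ be the fraction of values $a_l\in[s]$ for which the hub $(C,i)$ is not adjacent to the corresponding $l$-th option. The hub of a served client is adjacent to one of its options, and the demands range over all triples $(a_1,a_2,a_3)$. So the average over $i$ of $\alpha_{i,1}\alpha_{i,2}\alpha_{i,3}$ is at most $2^{-14}$.

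For at least $3s/4$ indices $i$, this product is at most $2^{-12}$, so one factor is at most $1/16$. Hence there are an index $l$ and a set $I_C$ of $s/4$ indices such that $\alpha_{i,l}\le1/16$ for all $i\in I_C$. Let $C$ *select* its $l$-th literal.

Suppose that $C$ selects $z$ and $C'$ selects $\neg z$. Consider the $s^2/16$ pairs $(i,i')\in I_C\times I_{C'}$. For all but at most $2(s/4)(s/16)=s^2/32$ of them, the cell $(z,i,i')$ is adjacent to both $(C,i)$ and $(C',i')$. Contracting these cells gives a minor with $s/2$ vertices and at least $s^2/32$ edges. This is $s/16>3\lambda$ edges per vertex, which is impossible.

The selected literals are therefore consistent. They satisfy all good clauses, that is, more than a fraction $1-\delta_0$ of the clauses of $\psi$. This is a contradiction. ∎

**Concluding the proof of Theorem 8.** Let $s$ be the largest power of two for which the bound of Lemma 14 is at most $k$. Then $s=2^{\Theta(k)}$, and the first item holds.

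If $\psi$ is unsatisfiable, Lemmas 15 and 16 show that, with probability at least $9/10$, every SDNNF for $\varphi$ has size $2^{\Omega(s)}n$. Theorem 1 then gives $\mathrm{ctw}(\varphi)=\Omega(s)$. The second item follows for a small enough absolute constant $\varepsilon>0$. ∎

## 8 Conclusion

We have determined what polynomial-time compilation can recover from a hidden circuit of constant treewidth $k$, assuming $\mathrm{NP}\ne\mathrm{RP}$. For monotone CNFs and d-DNNFs, the best achievable treewidth is $2^{\Theta(k)}$, and the best achievable structured DNNF size is $2^{2^{\Theta(k)}}n$. With subtraction, size $2^{O(k)}n$ can be achieved.

Three questions remain. First, our hard formulas have both unbounded arity and unbounded degree. The bounded-arity case would cover the lineages of fixed unions of conjunctive queries. Second, our size bound needs structuredness, because the different modes must share one v-tree. We do not know whether unstructured d-DNNFs of size $2^{O(k)}n$ can be found efficiently. Last, both the algorithm and the reduction are randomized, and it would be interesting to derandomize them.
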